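# A SQUARE-ROOT LAW BETWEEN ORDER AND SPARSITY FOR SHARP MINIMAX LOWPASS FIR FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse FIR filter can match the error of a dense minimax filter if its order is raised a little. We determine the rate of this exchange for lowpass specifications with a fixed cutoff, equal band weights, a delay of half the order, and transition width $2a/n$, where $a$ is fixed and $n$ is large. If the dense filter has order $2n$, the sparsest filter of order $2(n+k)$ with no larger error has $\Theta(\sqrt{n/k})$ nonzero coefficients, for $k_0\le k\le n/(\log n)^{82}$. Thus a bounded number of extra delays allows the $2n+1$ coefficients to be replaced by $O(\sqrt n)$, with no increase in error. If the order stays at $2n$, the best filter with $s$ nonzero coefficients exceeds the dense error by $\Theta(s^{-2})$, for $(\log n)^{41}\le s\le c_0\sqrt n$. All constants depend only on $a$ and the cutoff. The upper bounds are attained by linear-phase filters, and the lower bounds need no symmetry.

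***Index Terms*—** FIR digital filter, sparse filter design, minimax approximation, filter order.

## 1. INTRODUCTION

Sparse filter design saves multipliers by spending delays. The second example of Jiang, Kwan, Zhu and Liu [1] isolates this exchange. They design a dense lowpass filter of order between 40 and 58, adopt its error as the tolerance, and search for a sparse filter of order 64. This saves between 13% and 25% of the coefficients. In this paper, we ask how much such a comparison can save at best, as a function of the number of delays added.

The algorithms of [1] and [2] demonstrate the exchange numerically, without a rate. The general estimates we know come from nonlinear approximation. A trigonometric polynomial of degree $n$ whose coefficients have $l_1$-norm $A$ can be approximated uniformly by $s$ terms with error $O(A\sqrt{\log n/s})$ [3]. In our setting, $2k$ extra delays lower the dense error by an amount of order $k/n$. This estimate therefore asks for at least $(n/k)^2$ terms, and gives nothing when $k\le\sqrt n$. Frequency-response masking [4], [5] does realize sharp filters with about $\sqrt n$ multipliers. It cascades subfilters, however, and the overall impulse response is in general dense, so it does not bound the $l_0$-norm minimized in [1].

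We show that the correct number of coefficients is of order $\sqrt{n/k}$. The proofs start from the description, by Eremenko and Yuditskii [6], of the best approximation to the sign function by entire functions. We also borrow two devices from antenna arrays: nonuniform spacing, analyzed by Poisson summation, to spread grating lobes [7], [8], and random placement of elements [9]. The new steps are a sparse correction that lowers the ripple where the grating lobes fall, and a dual certificate that charges for every run of zero coefficients.

Section 2 states the results and constructs the filters. Section 3 proves the matching lower bounds, and Section 4 concludes.

## 2. PROPOSED DESIGN

### 2.1. Problem Formulation

Fix $\omega_c\in(0,\pi)$ and $a>0$. Let $D(\omega)$ equal 1 for $|\omega|<\omega_c$ and 0 elsewhere in $[-\pi,\pi]$. The bands of interest are
$$\Omega_n=\{\omega\in[-\pi,\pi]:\ \big||\omega|-\omega_c\big|\ge a/n\}.$$
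After removal of the delay $m$, a filter of order $2m$ has response $H(\omega)=\sum_{p=-m}^{m}h_pe^{-ip\omega}$. The coefficients are real, and no symmetry is imposed. Define
$$E_n(m,s)=\min_{\|\mathbf h\|_0\le s}\ \max_{\omega\in\Omega_n}|H(\omega)-D(\omega)|,$$
$$\delta_n=E_n(n,2n+1),\qquad s_n(k)=\min\{s:\ E_n(n+k,s)\le\delta_n\}.$$
Thus $\delta_n$ is the error of the dense minimax filter of order $2n$. The number $s_n(k)$ is the optimal value of the sparse design problem of [1], posed on the full bands with tolerance $\delta_n$ and $2k$ extra delays.

Throughout, $n$ is sufficiently large. Constants, including those in $O(\cdot)$, depend only on $a$ and $\omega_c$ unless indicated. The positive constants $c,C$ may change from line to line.

*Theorem 1:* There is a constant $k_0$ such that
$$c\sqrt{n/k}\le s_n(k)\le C\sqrt{n/k},\qquad k_0\le k\le n/(\log n)^{82}.$$
The lower bound holds for all $1\le k\le n$.

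*Theorem 2:* There is a constant $c_0>0$ such that
$$c\,s^{-2}\le E_n(n,s)-\delta_n\le C\,s^{-2},\qquad (\log n)^{41}\le s\le c_0\sqrt n.$$

Both upper bounds are attained by symmetric filters. The logarithmic exponents have not been optimized.

### 2.2. Design Strategy

The following picture motivates the construction. In the variable $x=m(\omega-\omega_c)$, the optimal response resembles a fixed entire function. Its impulse response consists of a smooth density and a spike at each end. Far from the band edge, the error is a sinusoid produced by the spikes.

We replace the density by combs with $O(s)$ teeth. This changes the response by $O(s^{-2})$ near the edge, but creates aliases at distances $x\gtrsim s$. Lowering the sinusoid on a unit interval at distance $x$ costs only about $x^{-2}$ elsewhere. We can therefore make room for the aliases at a total cost of $O(s^{-2})$. The combs are slightly chirped so that successive aliases decay.

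### 2.3. Prototype

We use the following result [6, Theorem 3 and its proof]. For each $a>0$ there is a number $\tau>0$, strictly increasing in $a$, with these properties. Let $\phi$ map the first quadrant conformally onto the region bounded by the positive real axis, the segment $[0,i\tau]$, and the curve
$$\{\arccos(\cosh\tau/\cosh t)+it:\ t\ge\tau\},$$
with $\phi(0)=i\tau$ and $\phi(z)\sim z$ at infinity. Then $\phi(a)=0$. With $L=1/\cosh\tau$, the function $F=1-L\cos\phi$ extends to an odd real entire function of exponential type one. Among functions of that type, it best approximates $\operatorname{sgn}x$ on $|x|\ge a$. Its only critical points are $\pm x_j$, where $\phi(x_j)=j\pi$ and $j\ge1$.

In particular, $L$ strictly decreases with $a$, and $F'>0$ on $[0,x_1)$. Write $e(x)=F(x)-\operatorname{sgn}x$.

*Proposition 1:* For $|x|\ge a$,
$$e(x)=L\sin(x+\vartheta(x)),\qquad \vartheta(x)=O(1/|x|).\tag{1}$$
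Moreover,
$$F(x)=L\sin x+\int_0^1f(t)\sin(tx)\,dt,\tag{2}$$
where $f(t)-2/(\pi t)$ extends to an odd function in $C^\infty[-1,1]$.

*Proof:* Extend $\phi$ by reflection across $(a,\infty)$, and then to the left half-plane by $\phi(z)=\pi-\phi(-z)$. For $|z|>a$ it is analytic off the imaginary axis. Its jump at $iy$ is $2\operatorname{Re}\phi(iy)-\pi=O(e^{-|y|/2})$.

Let $R=a+1$. Apply Cauchy's formula to $\phi(z)/z-1$ on the two halves of the annulus $R<|z|<R_1$, and let $R_1\to\infty$. For real $|x|\ge2R$ we obtain
$$\frac{\phi(x)}x-1=\int\frac{d\nu(\zeta)}{x-\zeta}.$$
Here $\nu$ is supported on the circle $|\zeta|=R$ and on the imaginary rays outside it, and all its absolute moments are finite. Since $|x-\zeta|\ge|x|/2$, the function $\phi(x)-x$ has an asymptotic expansion in powers of $1/x$, the same at $+\infty$ and $-\infty$. The identity $\phi(x)+\phi(-x)=\pi$ forces the constant term to be $\pi/2$. This gives (1), with the odd function $\vartheta=\phi-x-\pi/2$.

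Consequently, for every $p$, the function $e(x)-L\sin x$ is a linear combination of $e^{\pm ix}(x+i)^{-r}$, $1\le r\le p+1$, plus a remainder that is $O((1+|x|)^{-p-2})$. The Fourier transform of the remainder is $C^p$. The transforms of the other terms are piecewise smooth, with breaks only at $\pm1$. Since $F$ is bounded on the real line and has type one, its transform is supported in $[-1,1]$. Adding $\operatorname{sgn}x=\frac2\pi\int_0^\infty t^{-1}\sin(tx)\,dt$ gives (2). ■

### 2.4. Chirped Combs and Ripple Corrections

Let $g\in C^3[0,1]$ be real and vanish on $[0,1/4]$. Let $B\ge1$, $S\ge16B$, and $\Phi(u)=Su+Bu^2$. Define $u_p\in[0,1]$ by $\Phi(u_p)=p$, for the integers $0\le p\le S+B$. The chirped comb is
$$Q(y)={\sum_p}'\ \frac{g(1-u_p)}{\Phi'(u_p)}\sin((1-u_p)y),\tag{3}$$
where the prime halves the term $p=0$.

For $y>0$, let $l$ be an integer nearest to $y/(2\pi S)$, and put $d=y-2\pi lS$. Define the alias profile by $b(y)=0$ if $l=0$, and otherwise by
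$$b(y)=(lB)^{-1/2}\big(1+|d|/(lB)\big)^{-2}.\tag{4}$$

*Proposition 2:* For $0<y\le S^2/(16B)$,
$$Q(y)-\int_0^1g(t)\sin(ty)\,dt=\operatorname{Im}\big(e^{iy}Z(y)\big),$$
where

- (a) $|\operatorname{Re}Z|+|Z|^2\le C(b+S^{-2})$;
- (b) $|Z|\le C(1+y)S^{-2}$ if $l=0$;
- (c) $|Z|\le C(b+S^{-3})$ if $g(1)=g'(1)=0$.

Here $C$ depends only on the $C^3$-norm of $g$.

*Proof:* Poisson summation in the variable $\Phi(u)$ gives the identity with $Z=\sum_{r\ne0}I_r$, summed symmetrically, where
$$I_r=\int_0^1g(1-u)\,e^{i(-d_ru+2\pi rBu^2)}\,du,\qquad d_r=y-2\pi rS.$$
Suppose $|d_r|\ge8\pi|r|B$. The derivative of the phase is then $-d_r$ times a linear function that equals 1 at $u=0$ and stays in $[1/2,3/2]$. Two integrations by parts give
$$I_r=\frac{g(1)}{i\,d_r}+O(d_r^{-2}).\tag{5}$$
If $g(1)=g'(1)=0$, a third gives $I_r=O(|d_r|^{-3})$.

These estimates apply to every $r\ne0,l$. Indeed, $|d_r|\ge\pi S|r-l|$ and $|r|\le(1+l)|r-l|$, while $l\le y/(\pi S)$ implies $8B(1+l)\le S$. Also,
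$$\sum_{r\ne l}\frac1{d_r}=\frac1{2S}\cot\frac d{2S}-\frac1d=O(|d|/S^2).$$
If $l\ge1$, the term $r=0$ of this sum is $1/y=O(1/S)$. Hence
$$\sum_{r\ne0,l}I_r=i\rho+O(S^{-2}),$$
with $\rho$ real and $\rho=O(1/S)$. When $l=0$ we have $\rho=O(y/S^2)$, which proves (b). In case (c), the whole sum is $O(S^{-3})$.

It remains to estimate $I_l$ for $l\ge1$. If $|d|\le8\pi lB$, van der Corput's second-derivative estimate gives $|I_l|\le C(lB)^{-1/2}\le Cb$, and $b\le1$. Otherwise $d^{-2}\le Cb$, and (5) gives $|\operatorname{Re}I_l|+|I_l|^2\le Cb$. In case (c) it gives $|I_l|\le Cb$. ■

Let $\langle\theta\rangle$ denote the distance from $\theta$ to $2\pi\mathbb Z$. The next functions will be used to lower the ripple.

*Proposition 3:* Let $K\ge1$ be an integer, and let $0<\mu\le\lambda$ be multiples of $1/m$. There is a real linear combination $V(x)$ of at most $3K$ exponentials $e^{-ipx/m}$, with integers $0\le p\le K\lambda m$, such that for $x>0$

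- (a) $\operatorname{Re}V\ge c\,(1-\cos\mu x)(1+K\langle\lambda x\rangle)^{-2}$;
- (b) $|V|^2\le C\operatorname{Re}V$;
- (c) $|V|\le C\mu x/K$ if $K=1$ or $\lambda x\le\pi$.

The constants are absolute.

*Proof:* Let $P(z)=\sum_{r=0}^{K-1}P_rz^r$, with $P_0=(K+1)/(2K^2)$ and $P_r=(K-r)(K-r+1)/K^3$ for $r\ge1$. The coefficients are at most $1/K$ and decrease for $r\ge1$. Summation by parts gives $|P(e^{i\theta})|\le C(1+K\langle\theta\rangle)^{-1}$. Moreover,
$$\operatorname{Re}P(e^{i\theta})=K^{-3}\sum_{r=1}^K\frac{\sin^2(r\theta/2)}{\sin^2(\theta/2)}\ge c\,(1+K\langle\theta\rangle)^{-2}.$$
For $K\langle\theta\rangle\le2\pi$, the inequality follows from the terms $r\le\max(1,K/2)$. Otherwise, use $\sum_r\sin^2(r\theta/2)\ge K/2-\pi/(2\langle\theta\rangle)\ge K/4$.

Set
$$V(x)=P(e^{-i\lambda x})(1-\cos\mu x)+iP_0\sin\mu x.$$
The terms containing $P_0$ combine to $P_0(1-e^{-i\mu x})$. The others have frequencies $r\lambda$ and $r\lambda\pm\mu$ with $1\le r<K$. Thus $V$ has the stated form, and (a) is immediate.

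For (b), use the bound on $|P|$, together with $P_0\le C(1+K\langle\lambda x\rangle)^{-1}$ and $\sin^2\mu x\le2(1-\cos\mu x)$. For (c), if $K=1$ then $V=1-e^{-i\mu x}$. If $\lambda x\le\pi$, then $|V|\le C\mu^2x^2/(K\lambda x)+\mu x/K$. ■

### 2.5. Sparse Approximation of One Edge

Let $w$ be the $2\pi$-periodic sawtooth equal to $1-\theta/\pi$ on $(0,2\pi)$. Write $x=m\theta$.

*Proposition 4:* For large $m$ and integers $(\log m)^{40}\le s\le\sqrt m$, there is a real sine polynomial $T$ of degree at most $m$, with at most $Cs$ terms, such that
$$|T(\theta)-w(\theta)|\le L+Cs^{-2},\qquad a\le x\le\pi m,\tag{6}$$
$$|T(\theta)-w(\theta)-e(x)|\le C(1+x)s^{-2},\qquad 0<x\le s.\tag{7}$$

*Proof:* We use two constants $B,\Gamma\ge1$, fixed at the end, and take $s$ large in terms of them. Constants depend on $B$ or $\Gamma$ only where indicated. Throughout, $0<\theta\le\pi$. Note that $\log m\le s^{0.025}$, and put
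$$\Lambda(x)=\min(xs^{-2.05},\,s^{-0.05}).$$

Let $J$ be the least integer with $2^J\ge s^{1.1}$. Fix an even smooth cutoff $0\le\chi\le1$, equal to 1 on $[-1/4,1/4]$ and to 0 outside $(-1/2,1/2)$. Split $f=f_*+\sum_{j=0}^Jf_j$, where
$$f_*=f\chi(2^Jt),\qquad f_0=f(1-\chi(t)),\qquad f_j=f\big(\chi(2^{j-1}t)-\chi(2^jt)\big)\quad(j\ge1).$$
Let $F_*$ and $F_j$ be the corresponding integrals in (2).

*Step 1: The central coefficients.* The numbers $c_p=f_*(p/m)/m$, $p\ge1$, are nonnegative. They vanish for $p>m':=2^{-J}m$, and their sum $A$ is $O(\log m)$. Note that $m'\ge s^{0.9}/2$.

The even function $\gamma(t)=tf_*(t)$ has $\gamma(0)=2/\pi$. After rescaling by $2^{-J}$, it has uniformly bounded derivatives of each order. Poisson summation gives
$$\sum_{p\ge1}\gamma(p/m)\cos p\theta=\frac d{d\theta}F_*(m\theta)-\frac1\pi+O(m'^{-3}).$$
Integrating,
$$\sum_pc_p\sin p\theta=F_*(x)-\theta/\pi+O(s^{-2}).\tag{8}$$

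Cut the mass $(c_p)$ into $s$ consecutive portions of mass $A/s$, splitting atoms where necessary. Independently draw one index from each normalized portion, and give it coefficient $A/s$. The resulting sine polynomial has mean (8).

The index ranges of the portions have total length at most $m'$. The deviation from the mean is therefore always at most $(A/s)m'\theta\le Cxs^{-2.075}$. By Hoeffding's inequality, with probability at least $1/2$ it is also $O(A\sqrt{\log m/s})=O(s^{-0.05})$ on a uniform grid of $m^3$ points. Its derivative is $O(m\log m)$, so this bound extends to all $\theta$. Fix such an outcome $T_*$. Then
$$T_*(\theta)=F_*(x)-\theta/\pi+O(\Lambda+s^{-2}).\tag{9}$$

*Step 2: The combs.* The functions $g_j(t)=2^{-j}f_j(2^{-j}t)$ vanish on $[0,1/4]$ and have uniformly bounded $C^3$-norms on $[0,1]$. For $j\ge1$, also $g_j(1)=g_j'(1)=0$. We have $F_j(x)=\int_0^1g_j(t)\sin(t2^{-j}x)\,dt$, so $|F_j(x)|\le C\min(1,2^j/x)$.

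Let $Q_j(x)$ be the comb (3) for $g_j$, evaluated at $y=2^{-j}x$, with
$$S_j=2^{-j/4}s,\qquad B_j=2^{j/2}B.$$
Let $b_j(x)$ be its profile (4). Since $S_j/B_j\ge s^{0.175}/(2B)$ and $2^jS_j^2/B_j=s^2/B$, Proposition 2 applies to every $j$ whenever $x\le s^{1.9}$.

The comb $Q_j$ has $O(S_j)$ terms, each with weight $O(1/S_j)$. Altogether there are $O(s)$ terms. Their absolute weights sum to $O(\log s)$, and their squared weights sum to $O(s^{-0.725})$. Also, $\sum_jS_j^{-3}=O(s^{-2})$.

*Step 3: Integer positions.* Each nonzero comb term is a multiple of $\sin(tx)$. One of them may have $t=1$ and weight $O(1/s)$; we leave it unchanged. All others have $2^{-J-2}\le t\le1-1/(2s)$.

Fix an even smooth probability density $\varrho$ supported in $[-1,1]$, and put $\Delta=ms^{-1.8}\ge s^{0.2}$. Independently replace each of these terms $\sin(tx)$ by $\sin(p\theta)$, drawing the integer $p$ with probability proportional to $\varrho((p-mt)/\Delta)$. Then $1\le p\le m$. Poisson summation gives
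$$\mathbb E\sin(p\theta)=\kappa\sin(tx)+O(s^{-3}),\qquad \kappa=\int\varrho(v)\cos(vxs^{-1.8})\,dv.$$
We have $|\kappa|\le1$ and $|1-\kappa|\le C\min(1,xs^{-1.8})^2$. For $x>s^{1.9}$, we have $\kappa=O(s^{-3})$.

Each random sine ranges over an interval of length at most $2\min(1,xs^{-1.8})$. The Hoeffding and grid argument of Step 1 thus gives an outcome whose deviation from the mean is everywhere at most
$$Cs^{-0.3625}\sqrt{\log m}\,\min(1,xs^{-1.8})+Cs^{-2}\le C(\Lambda+s^{-2}).$$
Furthermore,
$$|1-\kappa|\Big(s^{-1}+\sum_j|F_j|\Big)\le C\min(1,xs^{-1.8})^2\big(s^{-1}+s^{1.1}/x\big)\le C\Lambda.$$

Let $T_1$ be the sum of $L\sin m\theta$, $T_*$, and the combs with these integer positions. By (2) and (9),
$$T_1-w=e+\kappa\sum_j(Q_j-F_j)+O(\Lambda+s^{-2}).$$
For $x\le s^{1.9}$, let $b=\sum_jb_j$, and let $Z$ be $\kappa$ times the function supplied by Proposition 2 for $j=0$. For larger $x$, let $b=Z=0$. Applying Proposition 2(c) to the combs $j\ge1$, we obtain
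$$T_1-w=e+\operatorname{Im}(e^{ix}Z)+O(b+\Lambda+s^{-2}),\tag{10}$$
$$|\operatorname{Re}Z|+|Z|^2\le C(b+s^{-2}).\tag{11}$$
For $x\le s$, we have $b=0$ and $|Z|\le C(1+x)s^{-2}$.

*Step 4: Making room.* We form a sum $U=\sum\alpha V$, with weights $\alpha>0$, of two families of functions from Proposition 3.

The first family covers the aliases. Put $\lambda_j=2^{-3j/4}/s$. Include one function for each pair $0\le j\le J$, $r\ge0$ with $2^r/\lambda_j\le s^{1.9}$. Its parameters $\lambda$ and $\mu$ are $\lambda_j$ and $2^{-r-2}\lambda_j$, rounded down to multiples of $1/m$, and
$$K=\Big\lfloor\frac{S_j}{2^rB_j}\Big\rfloor=\Big\lfloor\frac{s^2\lambda_j}{2^rB}\Big\rfloor,\qquad \alpha=(2^rB_j)^{-1/2}.$$
The relative rounding errors are $O(s^{-0.1})$. We have $K\ge1$, $K\lambda\le1$ and $\mu/K\le B/s^2$. Over the family, $\sum K=O(s)$ and $\sum\alpha=O(B^{-1/2})$.

Suppose $x\le s^{1.9}$ and $b_j(x)>0$. Let $l,d$ be as in (4) for the $j$th comb, and choose $r$ with $2^r\le l<2^{r+1}$. Then
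$$\lambda_jx=2\pi l+d/S_j\in[\pi2^r,\,4\pi2^r].$$
Hence the pair $(j,r)$ is included, and $1/2\le\mu x\le\pi$. Since $s^2\le m$,
$$K\langle\lambda x\rangle\le K|d|/S_j+Kx/m\le2|d|/(lB_j)+4\pi.$$
Proposition 3(a) gives $\alpha\operatorname{Re}V(x)\ge cb_j(x)$.

The second family covers $\Lambda$. For each $r\ge0$ with $2^r\le m$, take $K=1$, $\lambda=\mu=2^r/m$ and $\alpha=\Lambda(1/\mu)$. These weights sum to $O(s^{-0.05}\log m)$, which tends to zero. For $1\le x\le\pi m$, some member has $1/2\le\mu x\le\pi$, and then $\alpha\operatorname{Re}V(x)\ge c\Lambda(x)$. For $x<1$, we have $\Lambda\le s^{-2}$.

Every $\operatorname{Re}V$ is nonnegative, so
$$b+\Lambda\le C\operatorname{Re}U+s^{-2}.\tag{12}$$
The Cauchy–Schwarz inequality and Proposition 3(b) give
$$|U|^2\le\Big(\sum\alpha\Big)\sum\alpha|V|^2\le CB^{-1/2}\operatorname{Re}U.\tag{13}$$
For $x\le s$, Proposition 3(c) gives $|U|\le C_B\,xs^{-2}$.

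*Step 5: The error bound.* Set
$$T=T_1-\Gamma\operatorname{Im}(e^{ix}U).$$
This is a sine polynomial in $\theta$ of degree at most $m$, with $O(s)$ terms. Put $Y=Z-\Gamma U$. For $x\le s$, we have $|Y|\le C_{B,\Gamma}(1+x)s^{-2}$, so (10) gives (7).

For $x\ge a$, (1) and (10) give
$$|T-w|\le|Le^{i\vartheta}+Y|+C(b+\Lambda+s^{-2}).$$
Using $\sqrt{L^2+z}\le L+z/(2L)$ and $\vartheta=O(1/x)$,
$$|Le^{i\vartheta}+Y|\le L+\operatorname{Re}Y+C|Y|/x+|Y|^2/(2L).$$
For $a\le x\le s$, we have $|Y|/x\le C_{B,\Gamma}s^{-2}$. For $x\ge s$, we have $|Y|/x\le|Y|^2+s^{-2}$. Inserting (11)–(13) yields
$$|T-w|\le L-\big(\Gamma-C_1-C_1\Gamma^2B^{-1/2}\big)\operatorname{Re}U+C_{B,\Gamma}s^{-2},$$
where $C_1\ge1$ depends only on $a$. Choosing $\Gamma=C_1+1$ and $B=C_1^2\Gamma^4$ makes the bracket zero and proves (6). ■

### 2.6. Assembly of the Lowpass Filter

Fix an odd integer $q\ge1$ with $\sin(\pi/2q)\le\sin\omega_c$, and define
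$$M_\pm(\omega)=\frac12\pm\frac12\sin\Big(q\arcsin\frac{\sin(\pi/2q)\sin\omega}{\sin\omega_c}\Big).$$
Because $q$ is odd, these are trigonometric polynomials of degree $q$. They are nonnegative, sum to 1, and satisfy $M_+(-\omega)=M_-(\omega)$. Each $M_\pm$ vanishes at $\mp\omega_c$, necessarily to at least second order.

*Proposition 5:* Let $s\le m$, and let $T$ be a real sine polynomial of degree at most $m$ with $O(s)$ terms. If $|T-w|\le\varepsilon$ for $a/n\le\theta\le\pi$, then some symmetric filter of order at most $2(m+q)$, with $O(s)$ nonzero coefficients, satisfies $2|H-D|\le\varepsilon+Cs^{-2}$ on $\Omega_n$.

*Proof:* Away from the jumps, $2D=w(\omega+\omega_c)-w(\omega-\omega_c)+2\omega_c/\pi$. Hence
$$2D=M_-\,w(\omega+\omega_c)-M_+\,w(\omega-\omega_c)+R,$$
$$R=M_+\,w(\omega+\omega_c)-M_-\,w(\omega-\omega_c)+2\omega_c/\pi.$$
The function $R$ is even. In it, each jump meets a double zero, so $R'$ is Lipschitz. By Jackson's theorem, some cosine polynomial $R_s$ of degree $s$ is within $Cs^{-2}$ of $R$. Take
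$$2H=M_-\,T(\omega+\omega_c)-M_+\,T(\omega-\omega_c)+R_s.$$
This is real and even, with the required order and number of terms. On $\Omega_n$, the function $2(H-D)$ differs by $O(s^{-2})$ from a convex combination of two numbers of modulus at most $\varepsilon$. ■

## 3. OPTIMALITY OF THE DESIGN

### 3.1. Lower Bound

A sparse filter has a long run of zero coefficients. We perturb the classical alternation certificate so that it detects this run.

*Proposition 6:* For $n\le m\le2n$ and $s\ge1$,
$$2E_n(m,s)\ge L+cs^{-2}-C(m-n+1)/n.\tag{14}$$

*Proof:* Let $\Pi(z)=(z^2-a^2)F'(z)$. Its zeros form the set $X=\{\pm a,\pm x_1,\pm x_2,\dots\}$. They are simple, because $F'(a)>0$ and $|F''(x_j)|=L\phi'(x_j)^2>0$.

Proposition 1 gives $x_j=(j-\frac12)\pi+O(1/j)$. Differentiating (2) and integrating by parts, we also get
$$F'(z)=L\cos z+O(e^{|\operatorname{Im}z|}/|z|),\qquad F''(x)=-L\sin x+O(1/|x|).$$
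Thus the weights $v_\xi=1/\Pi'(\xi)$, $\xi\in X$, satisfy $c\xi^{-2}\le|v_\xi|\le C\xi^{-2}$. Both $v_\xi$ and $e(\xi)$ alternate in sign along $X$. Comparing them at $\xi=a$ gives
$$e(\xi)=-L\operatorname{sgn}v_\xi.\tag{15}$$

On large circles with radii in $\pi\mathbb N$, we have $|\Pi(z)|\ge c|z|^2e^{|\operatorname{Im}z|}$. For $|t|\le1$, the residue theorem therefore yields
$$\sum_\xi v_\xi e^{it\xi}=0,\qquad \sum_\xi v_\xi e^{it\xi}\,\frac{\Pi(x)}{x-\xi}=e^{itx}.\tag{16}$$

Let $H$ attain $E_n(m,s)$. Fix $t_0\in(0,1)$ with $f\ge1$ on $(0,t_0]$. Some open interval $I\subset(0,t_0)$ of length $\ell=t_0/(s+1)$ contains no point $|p|/m$ with $h_p\ne0$. Choose an odd smooth function $\psi$, supported in $I\cup(-I)$ and nonnegative on $I$, such that
$$\int_I\psi\ge c\ell,\qquad |\psi^{(r)}|\le C\ell^{-r}\quad(r=0,1,2).$$
Let $u$ be the real odd Schwartz function with $\int u(x)e^{itx}dx=i\psi(t)$, and put
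$$\beta_\xi=\int u(x)\frac{\Pi(x)}{x-\xi}\,dx.$$
Since $F'$ and $F''$ are bounded, $|\Pi(x)/(x-\xi)|\le C(1+x^2)$ uniformly in $\xi$. We may therefore integrate (16) against $u$ to obtain
$$\sum_\xi v_\xi\beta_\xi e^{it\xi}=i\psi(t),\qquad|t|\le1.\tag{17}$$

We claim that $|\beta_\xi|\le C/\ell$ for all $\xi$. By (2), $F'(x)=\int e^{itx}d\sigma(t)$ for a finite measure $\sigma$ on $[-1,1]$. If $\xi=\pm a$, then $\beta_\xi=\int(\psi'+i\xi\psi)\,d\sigma=O(1/\ell)$. Otherwise $F'(\xi)=0$, and
$$\frac{F'(x)}{x-\xi}=i\int e^{it\xi}\int_0^te^{iy(x-\xi)}\,dy\,d\sigma(t).$$
Integrating this against $(x^2-a^2)u(x)$ gives
$$|\beta_\xi|\le\|\sigma\|\int|\psi''+a^2\psi|\le C/\ell,$$
which proves the claim.

Choose a constant $c_1>0$ with $|c_1\ell\beta_\xi|\le1/2$, and set $\tilde v_\xi=v_\xi(1+c_1\ell\beta_\xi)$. These weights have the same signs as $v_\xi$, and $W=\sum|\tilde v_\xi|$ lies between two positive constants. By (16) and (17),
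$$\sum_\xi\tilde v_\xi e^{it\xi}=ic_1\ell\,\psi(t),\qquad|t|\le1.\tag{18}$$
Combining (18) with (2) gives
$$\sum_\xi\tilde v_\xi F(\xi)=c_1\ell\int_If\psi\ge c\ell^2.$$
The interchange is valid because $\int_0^1|f(t)\sin t\xi|\,dt=O(\log(2+|\xi|))$.

Now let $G(x)=1-2H(\omega_c+x/m)$. Its frequencies lie in $[-1,1]$, and $\psi$ vanishes at all of them. Hence $\sum\tilde v_\xi G(\xi)=0$ by (18). Using (15), we conclude that
$$\sum_\xi|\tilde v_\xi|\,|\operatorname{sgn}\xi-G(\xi)|\ge\sum_\xi\tilde v_\xi\big(F(\xi)-e(\xi)\big)\ge c\ell^2+LW.\tag{19}$$

It remains to bound the left side. The zero filter shows that $E_n(m,s)\le1$, so $|H|\le2$ outside a set of measure $4a/n$. The trigonometric Remez inequality [10, Theorem 5.1.2] states that a real trigonometric polynomial of degree $m$, bounded by 1 outside a set of measure $\eta\le\pi/2$, is bounded everywhere by $e^{4m\eta}$. Applied to the real and imaginary parts of $H$, it gives $|G|\le C$. Bernstein's inequality then gives $|G'|\le C$.

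For $am/n\le|x|\le cn$, the specification gives $|G(x)-\operatorname{sgn}x|\le2E_n(m,s)$. The derivative bound extends this to $a\le|x|\le cn$, with an additional error $C(m-n)/n$. The points $|\xi|>cn$ contribute $O(1/n)$ to (19). Dividing by $W$ proves (14). ■

### 3.2. Proofs of the Theorems

*Proof of Theorem 2:* Apply Proposition 4 with $m=n-q$, and with $s$ divided by a suitable constant. Since $e$ is Lipschitz on $(0,a]$, (6) and (7) give
$$|T-w|\le L+Cs^{-2}+C/n,\qquad x\ge am/n.$$
By Proposition 5,
$$2E_n(n,s)\le L+Cs^{-2}+C/n,\qquad(\log n)^{41}\le s\le\sqrt n.\tag{20}$$
Taking $s=\lfloor\sqrt n\rfloor$ in (20), and $m=n$, $s=2n+1$ in (14), shows that
$$2\delta_n=L+O(1/n).\tag{21}$$
The upper bound follows from (20) and (21). By (14) and (21), $E_n(n,s)-\delta_n\ge cs^{-2}-C/n$. This is at least $cs^{-2}/2$ when $s\le c_0\sqrt n$ and $c_0$ is small enough. ■

*Proof of Theorem 1:* If $E_n(n+k,s)\le\delta_n$ with $1\le k\le n$, then (14) and (21) give $cs^{-2}\le Ck/n$. This is the lower bound.

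For the upper bound, let $k\ge2q$, $m=n+k-q$ and $\eta=(k-q)/n\ge k/(2n)$. Let $s$ satisfy the hypothesis of Proposition 4. To use Proposition 5, we need to bound the error only for $x\ge a(1+\eta)$.

Define $\tilde a\in(a,x_1)$ by $\phi(\tilde a)=\pi/2$. On $[a,\tilde a]$, we have $F'\ge c_2>0$, and so $|e(x)|\le L-c_2(x-a)$. Let $T$ and $\tilde T$ be supplied by Proposition 4 for the parameters $a$ and $\tilde a$. The prototype for $\tilde a$ has error $\tilde L<L$ on $x\ge\tilde a$, and error at most 1 on $(0,\tilde a]$.

Put $\lambda=\eta\min(1/2,\,c_2a/4)$, and consider $(1-\lambda)T+\lambda\tilde T$. For $x\ge\tilde a$, (6) bounds its distance from $w$ by
$$L-\lambda(L-\tilde L)+Cs^{-2}.$$
For $a(1+\eta)\le x\le\tilde a$, (7) bounds it by
$$(1-\lambda)(L-c_2a\eta)+\lambda+Cs^{-2}\le L-c_2a\eta/4+Cs^{-2}.$$
Proposition 5 therefore gives a symmetric filter of order at most $2(n+k)$, with $O(s)$ nonzero coefficients, such that on $\Omega_n$
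$$2|H-D|\le L-c_3k/n+C_2s^{-2}.$$

Choose $s=\lceil C_3\sqrt{n/k}\,\rceil$, with $C_3\ge1$ large enough that $C_2s^{-2}\le c_3k/(2n)$. Then choose $k_0$ so large that $k\ge k_0$ implies both $s\le\sqrt n$ and, by (21), $L-c_3k/(2n)\le2\delta_n$. The condition $k\le n/(\log n)^{82}$ ensures $s\ge(\log m)^{40}$. Thus Proposition 4 applies, and the filter has error at most $\delta_n$. ■

## 4. CONCLUSIONS

For sharp lowpass specifications with equal weights and a delay of half the order, the comparison made in [1] obeys a square-root law. In the range of Theorem 1, adding $2k$ delays to a dense filter of order $2n$ allows $\Theta(\sqrt{n/k})$ nonzero coefficients at the same error, and no design method can do better. Requiring linear phase does not change this order of growth.

The results are asymptotic. We have not evaluated the constants or run numerical designs, and we make no claim about the savings at the small orders used in [1]. The range $0\le k<k_0$ is not determined; in particular, we do not count the nonzero coefficients of the dense optimum itself. The smallest admissible $k_0$, and the corresponding law for unequal band weights, remain open.

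## 5. REFERENCES

[1] A. Jiang, H. K. Kwan, Y. Zhu, and X. Liu, "Minimax design of sparse FIR digital filters," in *Proc. IEEE Int. Conf. Acoust., Speech, Signal Process.*, 2012.

[2] T. Baran, D. Wei, and A. V. Oppenheim, "Linear programming algorithms for sparse filter design," *IEEE Trans. Signal Process.*, vol. 58, pp. 1605–1617, 2010.

[3] R. A. DeVore and V. N. Temlyakov, "Nonlinear approximation by trigonometric sums," *J. Fourier Anal. Appl.*, vol. 2, pp. 29–48, 1995.

[4] Y. C. Lim, "Frequency-response masking approach for the synthesis of sharp linear phase digital filters," *IEEE Trans. Circuits Syst.*, vol. 33, pp. 357–364, 1986.

[5] Y. C. Lim and Y. Lian, "The optimum design of one- and two-dimensional FIR filters using the frequency response masking technique," *IEEE Trans. Circuits Syst. II*, vol. 40, pp. 88–95, 1993.

[6] A. Eremenko and P. Yuditskii, "Uniform approximation of sgn x by polynomials and entire functions," *J. Anal. Math.*, vol. 101, pp. 313–324, 2007. Theorem numbering follows arXiv:math/0604324.

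[7] A. Ishimaru, "Theory of unequally-spaced arrays," *IRE Trans. Antennas Propag.*, vol. 10, pp. 691–702, 1962.

[8] Y. L. Chow, "On grating plateaux of nonuniformly spaced arrays," *IEEE Trans. Antennas Propag.*, vol. 13, pp. 208–215, 1965.

[9] Y. T. Lo, "A mathematical theory of antenna arrays with randomly spaced elements," *IEEE Trans. Antennas Propag.*, vol. 12, pp. 257–268, 1964.

[10] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. New York: Springer, 1995.
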